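# Stability on uniformly convex and smooth balls. In dimension at least three, smooth Mirror Descent is Hilbertian or chaotic.

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online linear optimization on the unit ball of a uniformly convex and uniformly smooth Banach space of dimension at least three. For every uniformly convex mirror map with uniformly continuous gradient we prove a dichotomy. Either Mirror Descent is projected gradient descent for a Hilbert norm on the dual space, or an arbitrarily small change in one loss can move all sufficiently late plays by a constant. In a space not isomorphic to a Hilbert space, the second alternative holds for every such mirror map, and for every continuous selection of Unified Mirror Descent with bounded dual iterates.

---

Unified Mirror Descent [JKM20] is a family of algorithms, containing Mirror Descent and Dual Averaging, that is generated by a multi-valued prox-mapping. Meza Lopez [Mez] carries its regret analysis to UMD Banach spaces, and asks in footnote 5 whether the prox-mapping is non-expansive. In Hilbert space, non-expansiveness is the reason gradient descent is insensitive to a single data point [HRS16]. We show that on uniformly convex and uniformly smooth balls this part of the theory does not extend. In $\ell_p$ with $1<p<\infty$ and $p\ne2$, for example, no mirror map with uniformly continuous gradient gives Mirror Descent any modulus of continuity that is uniform in time.

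Two lines of work are closest to ours. In optimization, [AFKT21, Appendix A] shows that entropic Mirror Descent is not contractive, although it is stable for linear losses, and [VSSK26] exhibits exponential sensitivity to initialization for particular regularizers and objectives in finite dimension. Here the learner chooses the mirror map, and the losses are linear. In Banach space geometry, a space of dimension at least three is a Hilbert space if its radial projection is non-expansive [dFK67], or if some bounded smooth convex body is a non-expansive retract [Bru74]. Like Bruck, we end with a theorem of Kakutani. Our fixed sets, however, need not be convex or smooth, and our main results assume no Lipschitz bound.

The proof attaches to the algorithm a semigroup of oblique projections. Norms that such projections contract are familiar from the Skorokhod problem [DI91]. The main step is to show that the semigroup is bounded unless one of its elements has an expanding eigenvalue. The analogue for irreducible matrix semigroups is classical [RR00].

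## 1 Online optimization in Banach spaces

Throughout, $\mathcal B$ is a real Banach space of dimension at least three, possibly infinite, whose norm is **uniformly convex and uniformly smooth**. The decision set $\mathcal X$ is its closed unit ball. The spaces $L_p$, $1<p<\infty$, qualify, and so does every UMD space after renorming. We write $\|\cdot\|$ for the norms of both $\mathcal B$ and $\mathcal B^*$.

**1.1.** *In round $t=1,2,\dots$:*

1. *The learner plays $x_t\in\mathcal X$.*
2. *A loss $\xi_t\in\mathcal B^*$ with $\|\xi_t\|\le1$ is revealed.*
3. *The learner is charged $\langle\xi_t,x_t\rangle$.*

As in [Mez], the whole loss is observed. Two loss sequences are *$\delta$-neighbours* if $\|\xi_1-\xi_1'\|\le\delta$ and $\xi_t=\xi_t'$ for all $t\ge2$.

**Definition 1** (Chaos). *An algorithm with step size parameter $\eta$ is chaotic if there is $c>0$ with the following property. For all $\eta,\delta\in(0,1]$, some pair of $\delta$-neighbours produces plays with $\|x_t-x_t'\|\ge c$ for all sufficiently large $t$.*

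## 2 Preliminaries

### 2.1 Convexity

The space $\mathcal B$ is reflexive, and $\mathcal B^*$ is again uniformly convex and uniformly smooth. Let $J$ be the duality map, defined by $\|Jx\|=\|x\|$ and $\langle Jx,x\rangle=\|x\|^2$. It is a uniform homeomorphism between the unit balls. Uniform convexity of $\mathcal B^*$ gives, uniformly for $u$ and $x$ in these balls,

$$\langle u,x\rangle\to1\quad\Longrightarrow\quad\|Jx-u\|\to0.\tag{1}$$

**Proposition 1** ([Ede68]). *If $Z$ is a nonempty closed subset of a uniformly convex Banach space, the points that have a nearest point in $Z$ are dense.*

**Proposition 2** ([Kak39]). *A three-dimensional real normed space is Euclidean if each of its two-dimensional subspaces is the range of a linear projection of norm one.*

### 2.2 Regularizers

**Definition 2** (Regularizer, mirror map). *A regularizer is a bounded, lower semicontinuous, convex function $h:\mathcal X\to\mathbb R$ that is uniformly convex: for each $\epsilon>0$ there is $\gamma>0$ such that*

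$$h\Big(\frac{x+y}2\Big)\le\frac{h(x)+h(y)}2-\gamma\qquad\text{whenever }\|x-y\|\ge\epsilon .$$

*We set $h=\infty$ outside $\mathcal X$. We call $h$ a mirror map if there is a uniformly continuous $g:\mathcal X\to\mathcal B^*$ with $g(x)\in\partial h(x)$ for all $x\in\mathcal X$.*

The powers $h=\|\cdot\|^q/q$ with $q\ge2$, which are the regularizers of [Mez] up to scale, are mirror maps.

Let $F\theta=\nabla h^*(\theta)$ be the maximizer of $\langle\theta,x\rangle-h(x)$. Then $F\theta=x$ if and only if $\theta\in\partial h(x)$, and every interior point of $\mathcal X$ is a value of $F$. Adding the two subgradient inequalities at the midpoint of $F\theta$ and $F\theta'$ gives

$$\|F\theta-F\theta'\|\ge\epsilon\quad\Longrightarrow\quad\langle\theta-\theta',F\theta-F\theta'\rangle\ge4\gamma.\tag{2}$$

Thus $F$ is monotone and uniformly continuous. Put $\nu(\theta)=J(F\theta)$. Since $\langle\theta,F\theta\rangle\ge\|\theta\|-(\sup h-\inf h)$, (1) yields

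$$\nu(\theta)-\theta/\|\theta\|\to0\qquad\text{as }\|\theta\|\to\infty.\tag{3}$$

The normal cone of $\mathcal X$ at a unit vector $x$ is $\mathbb R_+Jx$. Hence

$$F(\theta+t\nu(\theta))=F\theta\qquad\text{if }\|F\theta\|=1\text{ and }t\ge0.\tag{4}$$

**Lemma 3.** *For a mirror map, $F^{-1}(x)=\{g(x)\}$ if $\|x\|<1$, and $F^{-1}(x)=g(x)+\mathbb R_+Jx$ if $\|x\|=1$.*

*Proof.* Let $\theta\in\partial h(x)$ and $y\in\mathcal X$. Monotonicity gives $\langle\theta-g(x+s(y-x)),y-x\rangle\le0$ for $0<s\le1$. Letting $s\to0$ shows that $\theta-g(x)$ is in the normal cone at $x$. The converse follows from (4). ∎

For a closed subspace $E\subseteq\mathcal B^*$, write $\|x\|_E=\sup\{\langle e,x\rangle:e\in E,\ \|e\|\le1\}$.

**Lemma 4.** *For any regularizer and any translate $A$ of $E$, the set $W_A=\{\theta\in A:\|F\theta\|_E<1\}$ is connected.*

*Proof.* Let $a,b\in W_A$ and $y_s=(1-s)Fa+sFb$ for $s\in[0,1]$. There is $\beta<1$ with $\|y_s\|_E\le\beta$ for all $s$. On $A$, the continuous convex function $h^*(\theta)-\langle\theta-a,y_s\rangle$ is at least $(1-\beta)\|\theta-a\|-C$. So it has a minimizer $\theta_s$, bounded uniformly in $s$.

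The minimizers are the points where $F\theta-y_s$ annihilates $E$. We may therefore take $\theta_0=a$ and $\theta_1=b$. For $\theta\in[\theta_r,\theta_s]$, monotonicity gives

$$\langle\theta-\theta_r,F\theta-F\theta_r\rangle\le\langle\theta_s-\theta_r,F\theta_s-F\theta_r\rangle=\langle\theta_s-\theta_r,y_s-y_r\rangle\le C'|s-r|.$$

By (2), $\|F\theta-F\theta_r\|<1-\beta$ when $|s-r|$ is small. A fine partition of $[0,1]$ then gives a polygonal path from $a$ to $b$ in $W_A$. ∎

In particular, the open set $W=\{\theta:\|F\theta\|<1\}$ is connected.

### 2.3 Ultrapowers

Let $\hat{\mathcal B}$ be the ultrapower of $\mathcal B$ along a free ultrafilter on $\mathbb N$. It is uniformly convex and uniformly smooth, and its dual is the ultrapower of $\mathcal B^*$ [Hei80].

A mirror map is Lipschitz, because $g$ is bounded. The inequalities defining uniform convexity and subgradients pass to limits. Hence a mirror map on $\mathcal X$ induces one on the ball of $\hat{\mathcal B}$, whose maps $g,F,J,\nu$ act coordinatewise. We keep the same letters for them. Lemmas 3 and 4 apply in $\hat{\mathcal B}$.

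## 3 Unified Mirror Descent

The prox-mapping of [JKM20, Mez] is

$$\Pi_h(\zeta)=\{(x,\theta):x=F\zeta,\ \theta\in\partial h(x),\ \langle\theta-\zeta,y-x\rangle\ge0\ \text{ for all }y\in\mathcal X\}.$$

Only its dual component is multi-valued, so we study selections of that component.

**Definition 3** (Rule). *A rule is a continuous map $P:\mathcal B^*\to\mathcal B^*$ with $(F\zeta,P\zeta)\in\Pi_h(\zeta)$ for all $\zeta$. Fix $\theta_1=o\in\partial h(0)$. The iterates of the rule are*

$$x_t=F\theta_t,\qquad\theta_{t+1}=P(\theta_t-\eta\xi_t).$$

*The rule is bounded if, for some $\eta\in(0,1]$, the $\theta_t$ are bounded uniformly over all rounds and loss sequences.*

Every rule has the form

$$P\zeta=\zeta-\lambda(\zeta)\nu(\zeta),\qquad\lambda(\zeta)=\|\zeta-P\zeta\|,\qquad\lambda=0\text{ on }W.$$

*Dual Averaging* is the rule $P=I$. It is unbounded, and it is not chaotic since $F$ is uniformly continuous. For a mirror map, *Mirror Descent* is the bounded rule $P=g\circ F$.

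Boundedness is what allows an algorithm to forget the past. The regret bound of [Mez, Theorem 6], restarted in round $s$, has a Bregman term of at most $\sup h-\inf h+2\|\theta_s\|$. A bounded rule therefore has such a guarantee on every interval of time.

## 4 Main results

The standing assumptions of Section 1 apply to all statements.

**Theorem 5.** *For Mirror Descent with any mirror map, exactly one of the following holds.*

*(a) The set $g(\mathcal X)$ is convex, and $P$ is the nearest-point map onto it for some equivalent Hilbert norm on $\mathcal B^*$.*

*(b) There are $c,C>0$, depending only on $\mathcal B$ and $h$, with the following property. For all $\eta,\delta\in(0,1]$ there are $\delta$-neighbours and a point $x'$ with $\|x'\|\ge c$ such that*

$$x_t=0\quad\text{and}\quad x_t'=x'\qquad\text{for all }t\ge\frac C\eta\log\frac2{\eta\delta}.$$

*In particular, (b) holds for every mirror map if $\mathcal B$ is not isomorphic to a Hilbert space.*

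For horizon $n$, [Mez, Corollary 7] takes $\eta\asymp n^{-1/p}$ with $p>1$. In case (b), changing one loss then separates the plays in all but $O(n^{1/p}\log n)$ rounds. Even the averaged plays differ by at least $c-o(1)$.

For powers of the norm, chaos already occurs in $\ell_p^3$ for $p\neq2$, and the time in (b) has the right order.

**Corollary 6.** *Let $h=\|\cdot\|^q/q$ with $q\ge2$. Then (b) holds unless the norm of $\mathcal B$ comes from an inner product. Conversely, for each $c>0$ there is $c'>0$ such that $\delta$-neighbours cannot separate the plays by $c$ before round $\eta^{-1}\log(c'/(\eta\delta))$.*

The additional freedom in Unified Mirror Descent does not remove the obstruction.

**Theorem 7.** *The following are equivalent.*

*(i) $\mathcal B$ is isomorphic to a Hilbert space.*

*(ii) Some mirror map has a bounded rule that is not chaotic.*

For Lipschitz stability we can treat all regularizers and unbounded rules, and find the exact constant. Let $L(P,\eta)\in[0,\infty]$ be the least $L$ such that $\|\theta_t-\theta_t'\|\le L\eta\delta$ for all $t$, all $\delta>0$ and all $\delta$-neighbours. Dual Averaging has $L=1$. Let $d_{\mathcal B}\in[1,\infty]$ be the Banach–Mazur distance from $\mathcal B$ to Hilbert space.

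**Theorem 8.** *For each $\eta\in(0,1]$, the infimum of $L(P,\eta)$ over all regularizers and all rules $P\ne I$ equals $d_{\mathcal B}$.*

This answers the question of [Mez] for selections of the dual component. Unless $\mathcal B$ is isometrically a Hilbert space, Dual Averaging is the only non-expansive one.

### 4.1 Proofs of results

Fix a regularizer and a rule $P\ne I$. Let $\Omega$ be the connected component of the interior of $\{\lambda=0\}$ that contains $o$, and put $d(\theta)=\operatorname{dist}(\theta,\mathcal B^*\setminus\Omega)$.

By Lemma 4, $W\subseteq\Omega$. Each $\zeta\in\partial\Omega$ has $\lambda(\zeta)=0$ and is a limit of points with $\lambda>0$, so $\|F\zeta\|=1$.

Losses can move a dual iterate along any polygonal path in $\overline\Omega$. Hence $\Omega$ is bounded for a bounded rule. For Mirror Descent, Lemma 3 gives $\Omega=W$ and $\overline\Omega=g(\mathcal X)$.

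The boundary of $\Omega$ may be rough, so we touch it from inside with balls.

**Definition 4** (Contact). *Suppose $\zeta$ is a nearest point in $\mathcal B^*\setminus\Omega$ to some $a\in\Omega$. Let $u=\nu(\zeta)$, and let $f\in\mathcal B$ be the unit vector that norms $\zeta-a$. We call $(u,f)$ a contact at $\zeta$. Let $\mathcal S$ be the semigroup generated, over all contacts, by the operators*

$$Tv=v-s\langle v,f\rangle u,\qquad s\ge0,\quad s\langle u,f\rangle\le1.\tag{5}$$

Here $f$ serves as the outer normal of $\Omega$, and $-u$ is the direction in which $P$ pushes. The semigroup contains $I$, and each of its elements differs from $I$ by an operator of finite rank.

**Lemma 9.** *(i) If $\theta\in\Omega$ and $\theta+w\notin\Omega$, there is a contact $(u,f)$ at a point within $2\|w\|$ of $\theta$ such that $\langle w,f\rangle\ge d(\theta)/2$.*

*(ii) If $\Omega$ contains no ray, the vectors $u$ of contacts are dense in the unit sphere of $\mathcal B^*$.*

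*Proof.* (i) Put $\rho=d(\theta)$. Let $t_1\in(0,1)$ be the first time with $d(\theta+t_1w)=\rho/4$, and let $\tau=t_1/N$. One of the points $a=\theta+j\tau w$, $1\le j\le N$, satisfies

$$d(a-\tau w)-d(a)\ge\tfrac34\rho\tau,\qquad d(a)\ge\rho/4,\qquad\|a-\theta\|+d(a)\le\|w\|.$$

By Proposition 1, we can move $a$ slightly so that it has a nearest point $\zeta$ outside $\Omega$, with $\|\zeta-\theta\|\le2\|w\|$, $\|\zeta-a\|\ge\rho/5$, and

$$\tfrac23\rho\tau\le d(a-\tau w)-d(a)\le\|\zeta-a+\tau w\|-\|\zeta-a\|=\tau\langle w,f\rangle+o(\tau).$$

The error is uniform in $a$ by uniform smoothness. Take $N$ large.

(ii) By (i), points of contact are dense in $\partial\Omega$. Given a unit vector $u_0$ and $0<s<1$, choose $\theta$ with $F\theta=sJ^{-1}u_0$. Then $\theta\in\Omega$, and the ray $\theta+\mathbb R_+u_0$ meets $\partial\Omega$ at some $\zeta$. Monotonicity gives $\langle u_0,F\zeta\rangle\ge s$. By (1), $\nu(\zeta)\to u_0$ as $s\to1$. ∎

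The next lemma shows that an adversary can apply any element of $\mathcal S$ to the difference of two runs.

**Lemma 10.** *For $S\in\mathcal S$ and $\epsilon>0$ there is $r>0$ with the following property. For every $\eta\in(0,1]$ and $\|v\|\le r$, some finite loss sequence takes the pair of dual iterates $(o,o+v)$ to a pair $(o,o+v')$ with*

$$\|v'-Sv\|\le\epsilon\|v\|.$$

*For Mirror Descent, $C_S/\eta$ rounds suffice.*

*Proof.* By composition, it suffices to treat a generator (5). Let $a,\zeta$ be as in Definition 4, and let $U\subseteq\Omega$ be the open ball with centre $a$ and radius $\|\zeta-a\|$. Exchanging the two runs if necessary, assume $\langle v,f\rangle\ge0$ and $v\ne0$.

By smoothness there is a positive $\beta=o(\|v\|)$ such that $\zeta-w\in U$ whenever $\|w\|\le(1+s)\|v\|$ and $\langle w,f\rangle\ge\beta$. Put $t=s(\langle v,f\rangle-\beta)_+$. Then

$$\|v-tu-Tv\|\le s\beta.$$

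If $t=0$, do nothing. Otherwise, $s\langle u,f\rangle\le1$ gives $\langle v-\tau u,f\rangle\ge\beta$ for $0\le\tau\le t$. Hence the compact segment $\Gamma=[\zeta-v,\zeta-v+tu]$ lies in $U$.

Fix a polygonal path from $o$ to $a$ in $\Omega$. For small $v$, we can translate the pair to $(o-v,o)$, then along this path to $(a-v,a)$, and then inside $\overline U$ to $(\zeta-v,\zeta)$.

*Mirror Descent.* Push both iterates in direction $u$ by a total amount $t$. The first travels along $\Gamma$. The second stays at $\zeta$, by (4). The difference becomes $v-tu$.

*A general rule.* Choose $\zeta'$ near $\zeta$ with $m=\zeta'-P\zeta'\ne0$. As $\zeta'\to\zeta$, we have $m\to0$ and $m/\|m\|\to u$. The two increments $\zeta'-\zeta$ and $\zeta-P\zeta'$ eventually have norm at most $\eta$. As long as the first iterate stays in $U$, they act by

$$(\zeta-w,\zeta)\longmapsto(\zeta'-w,P\zeta')\longmapsto(\zeta-w+m,\zeta).$$

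Repeat them $\lfloor t/\|m\|\rfloor$ times. For $\zeta'$ close enough to $\zeta$, the first iterate stays in an arbitrarily small neighbourhood of $\Gamma$, and so in $U$. The final difference is arbitrarily close to $v-tu$.

In both cases, translate the pair back through $a$ to $o$. For Mirror Descent, the increments trace boundedly many segments of bounded length, which takes $O(1/\eta)$ rounds. ∎

**Lemma 11.** *Suppose $h$ is a mirror map and some $S\in\mathcal S$ has spectral radius greater than one. Then the rule is chaotic. For Mirror Descent, Theorem 5(b) holds.*

*Proof.* The spectrum of $S$ is finite. Write $v=v^++v^-$ for the spectral decomposition corresponding to $|z|>1$ and $|z|\le1$. There are an equivalent norm $N$ and numbers $1<b<b'$ with

$$N(Sv^+)\ge b'N(v^+),\qquad N(Sv^-)\le bN(v^-).$$

Suppose $N(v^-)\le N(v^+)$ and $\|v'-Sv\|\le\epsilon\|v\|$. For a small enough fixed $\epsilon\le1$, it follows that

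$$N(v'^-)\le\tfrac{b+b'}2N(v^+)\le N(v'^+).$$

So the cone $N(v^-)\le N(v^+)$ is preserved, and the expanding component grows geometrically.

Take $r$ from Lemma 10. Decrease it so that the closed ball of radius $(\|S\|+1)r$ about $o$ lies in $W$. Let $e=e^+$ be a unit vector, and choose $\xi_1=0$ and $\xi_1'=-\min(\delta,r)e$. Apply Lemma 10 repeatedly while the difference has norm at most $r$. After $O(\log(2/(\eta\delta)))$ applications, the pair is $(o,o+v)$ with

$$r<\|v\|\le(\|S\|+1)r.$$

Use zero losses from then on. The plays remain $0$ and $x'=F(o+v)$. Lemma 3 gives $\|g(x')-g(0)\|>r$. Continuity of $g$ at $0$ bounds $\|x'\|$ below, independently of $\eta$ and $\delta$. ∎

We come to the main step.

**Proposition 12.** *Suppose $h$ is a mirror map, $\Omega$ is bounded, and every element of $\mathcal S$ has spectral radius at most one. Then $\mathcal S$ is bounded.*

*Proof.* **Step 1: a scalar bound.** We claim that for each contact and each $S\in\mathcal S$,

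$$|\langle Su,f\rangle|\le4\langle u,f\rangle.\tag{6}$$

The function $G(z)=\sum_{k\ge1}z^k\langle S^ku,f\rangle$ is analytic in the unit disc. Fix $s_0>0$ with $s_0\langle u,f\rangle\le1$.

Suppose $1+sG(z)=0$ for some $|z|<1$ and $0<s\le s_0$. Let $T$ be the generator (5) with this $s$. In the complexification, put $w=zS(I-zS)^{-1}u$. Then $\langle w,f\rangle=-1/s$, so $w\ne0$, $Tw=w+u$ and $zSTw=w$. Thus $ST$ has the eigenvalue $1/z$, contrary to the hypothesis.

Hence $1+s_0G$ omits $(-\infty,0]$. Its square root has positive real part and equals $1$ at the origin. By Carathéodory's inequality, the derivative of this root at the origin has modulus at most $2$. That is,

$$s_0|\langle Su,f\rangle|\le4.$$

If $\langle u,f\rangle>0$, take $s_0=1/\langle u,f\rangle$. Otherwise let $s_0\to\infty$, which gives $\langle Su,f\rangle=0$ for all $S$, including $I$. This proves (6).

The value $s=1$ is always allowed in (5). So a product of $k$ operators $v\mapsto\langle v,f_i\rangle u_i$ is a signed sum of $2^k$ elements of $\mathcal S$. For any contacts $(u_i,f_i)$, $0\le i\le k$, (6) therefore gives

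$$\big|\langle u_0,f_1\rangle\langle u_1,f_2\rangle\cdots\langle u_{k-1},f_k\rangle\langle u_k,f_0\rangle\big|\le2^{k+2}\langle u_0,f_0\rangle.\tag{7}$$

**Step 2: transversality.** We claim that the infimum $\kappa$ of $\langle u,f\rangle$ over all contacts is positive.

Suppose not, and pass to the ultrapower. Let $\mathcal C$ be the set of pairs represented by sequences of contacts. Inequality (7) holds in $\mathcal C$, and some $(u_0,f_0)\in\mathcal C$ has $\langle u_0,f_0\rangle=0$.

Consider all chains $(u_0,f_0),\dots,(u_k,f_k)$ in $\mathcal C$, $k\ge0$, with $\langle u_{i-1},f_i\rangle\ne0$ for $1\le i\le k$. Let $E$ be the closed span of their last vectors $u_k$. It contains $u_0$, and by (7) the unit vector $f_0$ annihilates it. Thus $0\ne E\ne\hat{\mathcal B}^*$. Since chains can be extended,

$$(u,f)\in\mathcal C\ \text{ and }\ \|f\|_E>0\quad\Longrightarrow\quad u\in E.\tag{8}$$

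Let $\hat d$ be the function induced by $d$, and let $\hat\Omega=\{\hat d>0\}$. This is a bounded open neighbourhood of $o$. We first show that for every translate $A$ of $E$:

$$\text{at a relative boundary point }\zeta\text{ of }\hat\Omega\cap A,\quad\nu(\zeta)\text{ is a unit vector of }E.\tag{9}$$

Indeed, $\hat d(\zeta)=0$, so $\zeta$ has a representing sequence outside $\Omega$. Take $\theta\in\hat\Omega\cap A$ and apply Lemma 9(i) coordinatewise. We get $(\nu(\zeta'),f)\in\mathcal C$ with

$$\|\zeta'-\theta\|\le2\|\zeta-\theta\|,\qquad\langle\zeta-\theta,f\rangle\ge\hat d(\theta)/2>0.$$

As $\zeta-\theta\in E$, (8) puts the unit vector $\nu(\zeta')$ in $E$. Letting $\theta\to\zeta$ proves (9).

A point as in (9) has $\|F\zeta\|_E=1$, so it lies outside $W_A$. By Lemma 4, each $W_A$ is therefore either contained in $\hat\Omega$ or disjoint from it. We now find a translate for which this fails.

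Since $E\ne0$ and $\hat\Omega$ is bounded, $\hat\Omega\cap(o+E)$ has a relative boundary point $\zeta_0$. By (9), $e=\nu(\zeta_0)$ is a unit vector of $E$. By Lemma 3, $g(J^{-1}e)\in o+E$. Choose $R$ so large that

$$z(u)=g(J^{-1}u)+Ru\notin\hat\Omega\qquad\text{for all unit vectors }u.$$

The map $z$ is continuous, and $z(e)\in o+E$. Since $E$ is proper, we can choose a unit vector $u\notin E$ arbitrarily close to $e$. Then $A=z(u)+E$ passes arbitrarily close to $o$, where $F$ vanishes. So $W_A$ meets $\hat\Omega$.

On the other hand, $Fz(u)=J^{-1}u$, and the only norming functional of this vector is $u\notin E$. The supremum defining $\|\cdot\|_E$ is attained, by reflexivity. Hence $\|Fz(u)\|_E<1$, and $z(u)\in W_A\setminus\hat\Omega$. This contradiction proves $\kappa>0$.

**Step 3: a norm bound.** Let $S\in\mathcal S$, $r=1/20$, and

$$M_\varphi=I-2r\cos\varphi\,S+r^2S^2=(I-re^{i\varphi}S)(I-re^{-i\varphi}S).$$

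This real operator is invertible. By (6), applied to $S$ and $S^2$, every contact satisfies

$$\langle M_\varphi u,f\rangle\ge(1-8r-4r^2)\langle u,f\rangle\ge\kappa/2.$$

The vectors $u$ are dense in the sphere by Lemma 9(ii), so $\|M_\varphi^{-1}\|\le2/\kappa$. Multiplying the two Neumann series gives, for $k\ge1$,

$$\frac1{2\pi}\int_0^{2\pi}M_\varphi^{-1}\cos k\varphi\,d\varphi=r^kS^k(I-r^2S^2)^{-1}.$$

The case $k=1$ minus the case $k=3$ equals $rS$. Therefore $\|S\|\le80/\kappa$. ∎

**Lemma 13.** *Suppose $\|S\|\le L$ for all $S\in\mathcal S$.*

*(i) Every contact has $\langle u,f\rangle\ge1/(L+1)$.*

*(ii) If $\Omega$ contains no ray, then $|v|=\sup_{S\in\mathcal S}\|Sv\|$ is a Hilbert norm with $\|v\|\le|v|\le L\|v\|$. For each contact, $\langle\cdot,f\rangle$ is a positive multiple of the inner product $(\cdot\mid u)$.*

*Proof.* Every $s$ allowed in (5) satisfies $s=\|I-T\|\le L+1$. This gives (i).

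Each element of $\mathcal S$ is a contraction for $|\cdot|$. This includes the projection

$$Qv=v-\frac{\langle v,f\rangle}{\langle u,f\rangle}\,u,$$

whose kernel is $\mathbb Ru$. By (i), the vectors $f/\langle u,f\rangle$ lie in a weakly compact set. Taking limits with Lemma 9(ii), we see that every line in $\mathcal B^*$ is the kernel of a contractive projection.

Such a projection preserves every subspace containing its kernel. So if $H\subseteq\mathcal B^*$ is three-dimensional, taking adjoints shows that $(H,|\cdot|)^*$ satisfies the hypothesis of Proposition 2. Thus $|\cdot|$ obeys the parallelogram law. Finally, a contractive projection in a Hilbert space is orthogonal. Applied to $Q$, this gives the last assertion. ∎

*Proof of Theorem 5.* Under (a), $P$ is non-expansive in an equivalent norm. As $F$ is uniformly continuous, (b) fails.

Now suppose (b) fails. By Lemma 11 and Proposition 12, $\mathcal S$ is bounded. Let $|\cdot|$ be the Hilbert norm of Lemma 13, and let $Z=g(\mathcal X)=\overline\Omega$.

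We claim that if $\zeta\in\partial\Omega$ and $(w\mid\nu(\zeta))<0$, then $\zeta+tw\in Z$ for all small $t>0$. Otherwise, for arbitrarily small $t$ there is $\theta\in\Omega$ within $t$ of $\zeta$ with $\theta+tw\notin Z$. Lemmas 9(i) and 13(ii) give contacts, at points tending to $\zeta$, with $(w\mid u)>0$. This contradicts the continuity of $\nu$.

Suppose $y\notin Z$ has a $|\cdot|$-nearest point $\zeta\in Z$. By the claim, $(y-\zeta\mid w)\le0$ whenever $(w\mid\nu(\zeta))<0$. Hence $y-\zeta\in\mathbb R_+\nu(\zeta)$, and $Py=\zeta$. By Proposition 1 and continuity, $Py$ is a nearest point in $Z$ for every $y$.

Apply this to $y=\zeta+t\nu(\zeta)$ and let $t\to\infty$. We obtain

$$(z-\zeta\mid\nu(\zeta))\le0\qquad\text{for all }z\in Z,\ \zeta\in\partial\Omega.\tag{10}$$

Every point outside $Z$ has the form $\zeta+t\nu(\zeta)$ with $\zeta\in\partial\Omega$ and $t>0$, so it violates one of these inequalities. Thus $Z$ is an intersection of half-spaces, and (a) holds. ∎

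*Proof of Corollary 6.* Here $o=0$, $Z$ is the dual unit ball, and $P\zeta=\zeta/\max(1,\|\zeta\|)$. If (b) fails, (10) gives $|z|^2-|\zeta|^2\le|z-\zeta|^2$ for all $z,\zeta$ on the dual unit sphere. Summing over fine partitions of a Lipschitz path shows that $|\cdot|$ is constant on that sphere. So $\mathcal B^*$, and hence $\mathcal B$, is isometrically a Hilbert space.

For the time bound, write $\theta_t=z_t/a_t$ for $t\ge2$, where $z_2=\theta_2$, $a_2=1$, and

$$z_{t+1}=z_t-\eta a_t\xi_t,\qquad a_{t+1}=\max(a_t,\|z_{t+1}\|).$$

For $\delta$-neighbours, $\Delta_t=\max(\|z_t-z_t'\|,|a_t-a_t'|)$ satisfies $\Delta_2\le\eta\delta$ and $\Delta_{t+1}\le(1+\eta)\Delta_t$. Hence

$$\|\theta_t-\theta_t'\|\le2\Delta_t\le2\eta\delta e^{\eta t}.$$

Uniform continuity of $F$ completes the proof. ∎

*Proof of Theorem 7.* If (ii) holds, Lemma 11, Proposition 12 and Lemma 13 give an equivalent Hilbert norm on $\mathcal B^*$. This proves (i).

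Conversely, let $|\cdot|$ be a Hilbert norm on $\mathcal B^*$ with $|v|\le\|v\|\le L|v|$. Take $h=\|\cdot\|^2/2$ and

$$P\zeta=\zeta/\max(1,|\zeta|).\tag{11}$$

If $P\zeta\ne\zeta$, then $\|P\zeta\|\ge1$, so $FP\zeta=F\zeta$ and $\nu(\zeta)=\zeta/\|\zeta\|$. Thus $P$ is a bounded rule. It is non-expansive for $|\cdot|$. Therefore $L(P,\eta)\le L$ for all $\eta$, and the rule is not chaotic. ∎

*Proof of Theorem 8.* Since $d_{\mathcal B^*}=d_{\mathcal B}$, the rules (11) give the upper bound.

For the lower bound, let $P\ne I$ have $L=L(P,\eta)<\infty$. The first loss can create any small difference $v$, so Lemma 10 gives $\|S\|\le L$ on $\mathcal S$. By Lemma 13(ii), it remains to show that $\Omega$ contains no ray. Put $\kappa=1/(L+1)$.

We claim that a segment which starts outside $\Omega$, has unit direction $w$, and satisfies $\|\nu-w\|<\kappa$ at all its points, ends outside $\Omega$. Otherwise, let $\zeta$ be its last point outside $\Omega$. Apply Lemma 9(i) to the point $\zeta+\tau w$ and the vector $-\tau w$. As $\tau\to0$, we get contacts at points tending to $\zeta$ with $\langle w,f\rangle<0$. But Lemma 13(i) gives $\langle w,f\rangle\ge\kappa-\|u-w\|$, which is positive for small $\tau$. This proves the claim.

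Let $\Sigma$ be the set of limits of $a_j/\|a_j\|$, where $a_j\notin\Omega$ and $\|a_j\|\to\infty$. By (4) and the claim, $\nu(\zeta)\in\Sigma$ for $\zeta\in\partial\Omega$. So $\Sigma$ is nonempty.

Let $w$ be a unit vector within $\kappa/16$ of $\Sigma$, and let $\theta$ be arbitrary. Choose $a\notin\Omega$ of large norm whose direction is within $\kappa/8$ of $w$. For large $t$, the segment from $a$ to $\theta+tw$ has a unit direction $w'$ within $\kappa/4$ of $a/\|a\|$. Its points have the form

$$a+\tau w'=(\|a\|+\tau)(w'+e),\qquad\|e\|\le\kappa/4.$$

They have norm at least $\|a\|/2$ and direction within $\kappa/2$ of $w'$. If $\|a\|$ is large enough, (3) shows that the claim applies. So $\theta+tw\notin\Omega$ for all large $t$.

In particular $w\in\Sigma$. Since the sphere is connected, $\Sigma$ is the whole sphere. The preceding paragraph then shows that every ray leaves $\Omega$. ∎

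## 5 Conclusion

The regret bounds of Unified Mirror Descent extend far beyond Hilbert space. On uniformly convex and uniformly smooth balls in dimension at least three, its stability does not. With a mirror map, a rule can have bounded dual iterates and avoid chaos only if the space is isomorphic to a Hilbert space.

The geometric assumptions cannot simply be dropped from Theorem 8. On the cube, Euclidean Mirror Descent clips each coordinate. This is non-expansive in the dual norm $\ell_1^d$, whose distance to Hilbert space is $\sqrt d$. In dimension two, there are non-Euclidean norms with non-expansive radial projection [dFK67].

Theorems 5 and 7 do not cover regularizers with empty subdifferential on the boundary, for which the only rule is Dual Averaging. None of our results covers selections that depend on the whole history.

### 5.1 Future Work

The constants in Theorem 5(b) depend on the mirror map and are not explicit. A quantitative version of Step 2 in Proposition 12 would be a first step towards mirror maps that vary with the horizon. Our loss sequences are deterministic, and we do not know when independent losses produce the same growth.

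Finally, Theorem 8 treats unbounded rules, while Theorem 7 does not. If $\mathcal B$ is not isomorphic to a Hilbert space, is Dual Averaging the only rule of a mirror map that is not chaotic?
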